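\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Sharp Horizon Dependence in Mean-Field Control\\ with a Common Hidden State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ agents who choose actions from a compact subset of the real line and steer a common hidden state through their empirical action distribution. Each agent sees only its own observations. Bayraktar and Kara bounded the difference between the optimal $T$-stage costs of this team and of its infinite population limit by $N^{-1/2}$ times a constant that is exponential in $T$. We determine the worst-case growth of this constant for three classes of models.

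Under their Lipschitz assumptions, the growth is $\lambda^T$ for an explicit $\lambda>1$, which for contractive dynamics is smaller than their base. Suppose instead that the cost is bounded, and that the cost and the transition kernel are Lipschitz in the action distribution, the latter in Hellinger distance. Then the growth is $T^{3/2}$. If the kernel also satisfies a one-step $\chi^2$ mixing condition, the growth is $T$. In this last case the error per stage is $O(N^{-1/2})$ uniformly in the horizon, for every observation channel and with unrestricted memory, and a symmetric policy is optimal to the same accuracy. Examples show that none of the three growth rates can be improved.
\end{abstract}

\section{Introduction}

Large teams with decentralized information are usually studied through an infinite population limit. A system that runs for a long time is well described by such a limit only if the approximation error is controlled in the horizon as well as in the population size. This is delicate under partial observation. A sampling error moves the state, the state alters the observations, and the agents may remember the altered observations indefinitely.

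This paper quantifies the effect in the model of Bayraktar and Kara \cite{BK}. The state space $\mathbb X\subset\mathbb R^m$ is closed, the observation space $\mathbb Y$ is standard Borel, and the action space $\mathbb U\subset\mathbb R$ is compact with diameter $D>0$. Starting from $X_0\sim P_0$, the system evolves as
\begin{align*}
Y_t^i&\sim O(\cdot|X_t), & U_t^i&=\gamma_t^i(\zeta^i,Y^i_{[0,t]}),\\
\mu_t^N&=\frac1N\sum_{i=1}^N\delta_{U_t^i}, & X_{t+1}&\sim\cT(\cdot|X_t,\mu_t^N).
\end{align*}
The observations at time $t$ are independent given $X_t$ and the past. The private seeds $\zeta^i$ take values in standard Borel spaces and are independent of each other and of $X_0$. A \emph{policy} $\gamma^i$ consists of the law of the seed and the measurable maps $\gamma_t^i$. An agent can recompute its past actions from its seed and observations, so we do not list them as arguments.

For a measurable cost $c$ and a team $\bg=(\gamma^1,\dots,\gamma^N)$, let
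\[
J_T^N(\bg)=\sum_{t=0}^{T-1}\E\big[c(X_t,\mu^N_t)\big],\qquad J_T^{N,*}=\inf_{\bg}J_T^N(\bg).
\]
We ask how the difference between $J_T^{N,*}$ and the infinite population value $J_T^{\infty,*}$ depends on $T$.

\subsection{Related Literature}

The paper draws on work about mean-field approximation and about perturbation bounds over long horizons.

\medskip\noindent{\bf Mean-field approximations.}
Asymptotic optimality of symmetric policies in exchangeable teams is proved in \cite{SSY}. Rates for discounted problems with common noise are given in \cite{MP}, and optimal rates in $N$ for fully observed diffusions in \cite{Munoz}. A shared state that is visible to the agents is treated in \cite{CTSK,MAU}. The $N^{-1/2}$ bound of \cite{MAU} requires Lipschitz policies and a small enough discount factor. Constants independent of the horizon are obtained in \cite{BJ} for linear-quadratic models.

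The closest result is \cite[Theorem 1]{BK}, which is the only rate we know for the present model. When the transition kernel and the channel have Lipschitz constants $K_f<1$ and $K_O$, its bound is of order
\begin{equation}\label{old}
\frac1{\sqrt N}\Big(1+\frac{K_OK_f}{1-K_f}\Big)^{T}.
\end{equation}
This is informative only for horizons of order $\log N$. We take from \cite{BK} the limit problem and the device of turning a team into a mixture of its members' policies.

\medskip\noindent{\bf Long horizon perturbation bounds.}
Kaijser \cite{Kaijser} showed that the filter of an ergodic chain may never forget its initial condition; see also \cite{CvH}. Two of our lower bounds are built on the parity mechanism of his example. Comparison over blocks of time is used in \cite{CLSZ} to get bounds uniform in the horizon when signals are public.

We also borrow from reinforcement learning. Bounding a difference of means by a standard deviation times a Hellinger distance is central to \cite{WOAKS,WZLS}, and chain rules for that distance are used in \cite{FKQR}. For fully observed problems, \cite{ZC} bounds the variance of the return of near optimal policies by means of the span of the bias function. Lemma \ref{var_lemma} below is an analogue for decentralized policies, proved without an optimality equation.

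\subsection{Contributions}
\begin{itemize}
\item In Section \ref{lip_section}, under the Lipschitz assumptions of \cite{BK}, we prove a bound of order $\lambda^T/\sqrt N$. For every choice of the Lipschitz constants, we show that the coefficient of $N^{-1/2}$ is optimal up to a factor independent of $T$. Exponential growth therefore cannot be removed under these assumptions.
\item In Section \ref{mix_section}, we remove it for bounded costs and noisy transitions (Assumption \ref{mix_assmp}). Hellinger continuity of the kernel gives $T^{3/2}/\sqrt N$, and adding $\chi^2$ mixing gives $T/\sqrt N$. The latter is our main result. Neither bound needs any condition on the channel.
\item In Section \ref{sharp_section}, we show that both orders are attained, and that contraction cannot replace the mixing condition.
\item In Section \ref{sym_section}, we derive the corresponding guarantees for symmetric policies.
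\end{itemize}

We write $W_1$ for the first order Wasserstein distance, and
\[
d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|,\quad H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,\quad \chi^2(P\|Q)=\int\Big(\frac{dP}{dQ}-1\Big)^2dQ,
\]
with $\chi^2=\infty$ unless $P\ll Q$. Recall that $d_{TV}\le H\le\sqrt2$. Throughout, $r_N:=D/\sqrt N$.

\section{Mean-field Limit Problem}

For a policy $\gamma$ and a state path $x_{[0,t]}$, let $\cL_t^\gamma(x_{[0,t]})$ be the law of $\gamma_t(\zeta,Y_{[0,t]})$ when $\zeta$ and the variables $Y_k\sim O(\cdot|x_k)$ are independent. With $\cL_t=\cL_t^\gamma(X_{[0,t]})$, the infinite population problem is
\[
X_{t+1}\sim\cT(\cdot|X_t,\cL_t),\qquad J_T^\infty(\gamma)=\sum_{t=0}^{T-1}\E\big[c(X_t,\cL_t)\big],\qquad J_T^{\infty,*}=\inf_\gamma J_T^\infty(\gamma).
\]
Since the seed may select a policy, this class includes the mixture policies of \cite{BK}.

A policy for one system has a \emph{counterpart} in the other. The counterpart of a team $\bg$ is the policy $\bar\gamma$ that picks $i$ uniformly and follows $\gamma^i$, so that $\cL^{\bar\gamma}_t=\frac1N\sum_i\cL_t^{\gamma^i}$. The counterpart of $\gamma$ is the symmetric team $(\gamma,\dots,\gamma)$. Its own counterpart has the same action laws as $\gamma$, so a comparison between every $\bg$ and $\bar\gamma$ covers both directions.

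We will also choose policies using an independent random variable known to all agents. The resulting cost is an average of costs of admissible policies. It is therefore at least the optimal cost, and some realization does at least as well as the average.

\subsection{An Auxiliary System}

In the finite system, the agents need not be independent given the state path, because that path depends on their actions. Following the usual coupling approach to propagation of chaos \cite{Sznitman}, we attach an \emph{auxiliary system} to a team $\bg$. Its state follows the infinite population dynamics under $\bar\gamma$. The $N$ agents observe this state and act according to $\bg$, but their actions do not affect it.

\begin{lemma}\label{sample_lemma}
In the auxiliary system, $\E\big[W_1(\mu_t^N,\cL_t)^4\big]^{1/4}\le r_N$ for all $t$.
\end{lemma}

\begin{proof}
Condition on $X_{[0,t]}$. The actions are then independent, and the average of their laws is $\cL_t$. Let $\Delta$ be the difference of the distribution functions of $\mu_t^N$ and $\cL_t$. Then $W_1(\mu_t^N,\cL_t)=\int|\Delta(u)|\,du$, over an interval of length $D$. Each $\Delta(u)$ is an average of $N$ independent centered Bernoulli variables, whose second and fourth moments are at most $1/4$. Hence $\E\Delta(u)^4\le N^{-4}(N/4+3N^2/16)\le N^{-2}$. Minkowski's integral inequality gives the claim.
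\end{proof}

\subsection{Continuation Policies}\label{cont_section}

Let $\mathsf S$ be either the finite or the infinite system, and let $\pi$ be a team or a policy accordingly. Write $\mu_t$ for its action distribution, $\mu^N_t$ or $\cL_t$. For $s\ge1$, we define a history $\Omega_s$ and, for each of its values $\omega$, a \emph{continuation} $\pi^\omega$.
\begin{itemize}
\item In the finite system, $\Omega_s$ consists of all seeds and of all states and observations before time $s$. Under $\pi^\omega$, each agent follows $\pi$ from time $s$ on, reading its seed and earlier observations from $\omega$.
\item In the infinite system, $\Omega_s=X_{[0,s-1]}$. Under $\pi^\omega$ with $\omega=x_{[0,s-1]}$, an agent privately draws a new seed and observations $Y_k\sim O(\cdot|x_k)$ for $k<s$. It then follows $\pi$ from time $s$ on with this simulated past.
\end{itemize}
In both cases, $\omega$ determines the costs before time $s$ and the pair $(x_{s-1},\mu_{s-1})$. Put $x_\omega=x_{s-1}$ and $P_\omega=\cT(\cdot|x_{s-1},\mu_{s-1})$. Given $\Omega_s=\omega$, the future is distributed as the system $\mathsf S$ started from $P_\omega$ under $\pi^\omega$. For fixed $\omega$, the continuation $\pi^\omega$ is admissible and can be used whether or not $\omega$ really occurred.

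\section{Convergence of Value Functions}

\subsection{Lipschitz Models}\label{lip_section}

The first set of conditions is that of \cite{BK}, with integrability made explicit.

\begin{assumption}\label{lip_assmp}
The measures $P_0$ and $\cT(\cdot|x,\mu)$ have finite first moments. There are $K_f,K_O,K_c>0$ such that, for all $x,x',\mu,\mu'$,
\begin{itemize}
\item[i.] $W_1\big(\cT(\cdot|x,\mu),\cT(\cdot|x',\mu')\big)\le K_f\big(\|x-x'\|+W_1(\mu,\mu')\big)$,
\item[ii.] $d_{TV}\big(O(\cdot|x),O(\cdot|x')\big)\le K_O\|x-x'\|$,
\item[iii.] $|c(x,\mu)-c(x',\mu')|\le K_c\big(\|x-x'\|+W_1(\mu,\mu')\big)$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{lip_thm}
Let $0<\lambda_-<1<\lambda$ be the roots of $(z-1)(z-K_f)=DK_OK_fz$, and let
\[
M_t:=\frac{\lambda^{t+1}-\lambda_-^{t+1}}{\lambda-\lambda_-}.
\]
\begin{itemize}
\item[(a)] Under Assumption \ref{lip_assmp}, for all $N$ and $T$,
\[
\big|J_T^{N,*}-J_T^{\infty,*}\big|\le\frac{K_cD}{\sqrt N}\sum_{t=0}^{T-1}M_t .
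\]
\item[(b)] For any $K_f,K_O,K_c,D>0$, there is a model satisfying Assumption \ref{lip_assmp}, with a compact state space, two actions and two observations, such that for every $T$
\[
\liminf_{N\to\infty}\sqrt N\big(J_T^{N,*}-J_T^{\infty,*}\big)\ge\frac{\lambda-1}{288\lambda}\,K_cD\sum_{t=0}^{T-1}M_t .
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
Fix a team $\bg$. We couple the finite system, with state $X_t^N$, to the auxiliary system, with state $X_t$. They share the initial state and the seeds. The two observations of each agent are maximally coupled, independently across agents. The next states are coupled optimally for $W_1$; such couplings can be chosen measurably in their marginals \cite[Corollary 5.22]{Villani}.

Let $e_t=\E\|X_t^N-X_t\|$, and let $p_t$ be the expected fraction of agents whose two observation records differ by time $t$. Then $e_0=p_0=0$ and $p_{t+1}\le p_t+K_Oe_{t+1}$. An agent with equal records takes equal actions. By Lemma \ref{sample_lemma}, the empirical measure of the finite system thus satisfies
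\[
\E W_1(\mu_t^N,\cL_t)\le d_t:=r_N+Dp_t .
\]
We obtain $e_{t+1}\le K_f(e_t+d_t)$ and $d_{t+1}\le d_t+DK_Oe_{t+1}$. Hence $e_t\le a_tr_N$ and $d_t\le b_tr_N$, where
\begin{equation}\label{rec}
a_0=0,\qquad b_0=1,\qquad a_{t+1}=K_f(a_t+b_t),\qquad b_{t+1}=b_t+DK_Oa_{t+1}.
\end{equation}
The matrix of this recursion has trace $1+K_f+DK_OK_f$ and determinant $K_f$, so its eigenvalues are $\lambda$ and $\lambda_-$. Since $a_0+b_0=1$ and $a_1+b_1=\lambda+\lambda_-$, we have $a_t+b_t=M_t$. Therefore
\begin{equation}\label{policywise}
\big|J_T^N(\bg)-J_T^\infty(\bar\gamma)\big|\le K_cr_N\sum_{t<T}M_t .
\end{equation}
Applying this to all teams, and then to symmetric teams, gives the two sides of (a).
\end{proof}

\begin{proof}[Proof of (b)]
Multiplying states, actions and costs by $D$ turns a model with parameters $(K_f,DK_O,K_c,1)$ into one with parameters $(K_f,K_O,K_c,D)$. We may therefore take $D=1$.

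\emph{The model.} Let $\mathbb U=\mathbb Y=\{0,1\}$ and $\bar\mu=\mu(\{1\})$. A state consists of labels $\xi\in\{0,1\}$ and $\beta,\theta\in\{0,\frac12,1\}$, and a level $z\in[0,\bar z]$, where $\bar z=1/K_O$. An agent observes a Bernoulli$(\beta)$ bit that is flipped with probability $K_Oz$. The cost is $K_c(z+|\bar\mu-\theta|)$. A transition draws a fair bit $\xi'$ and sets
\[
\beta'=\xi\oplus\xi',\qquad\theta'=\xi',\qquad z'=\min\{K_f(z+|\bar\mu-\theta|),\bar z\},
\]
where $\oplus$ is addition modulo two. Initially $\xi_0=z_0=0$, and $\beta_0=\theta_0$ is uniform on $\{0,\frac12,1\}$.

Embed the state in $\mathbb R^4$ as $(R_2\xi,R_1\beta,R_1\theta,z)$ with $R_2\ge R_1$, and couple transitions by using the same $\xi'$. For two states with equal labels, the three Lipschitz inequalities are immediate. States with different labels are at least $R_1/2$ apart. Their channels differ by at most $1$ and their costs by at most $K_c(1+\bar z)$. Their successors are within $\bar z$ if $\xi$ agrees, and within $R_1+\bar z$ otherwise. Thus Assumption \ref{lip_assmp} holds if first $R_1$ and then $R_2$ is chosen large enough.

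In the infinite system, play $U_0=Y_0$ and $U_t=Y_1\oplus\dots\oplus Y_t$. Inductively $z_t=0$, no bit is flipped, and $U_t=\xi_t$ for $t\ge1$. Hence $J_T^{\infty,*}=0$.

\emph{Reduction to a growth claim.} Fix $T$. For each $N$, take a deterministic optimal team. One exists because the seeds can be fixed and there are finitely many deterministic teams. Let $g_t=|\bar\mu_t^N-\theta_t|$. For $t\ge1$, this is the fraction of agents with $U^i_t\ne\xi_t$. By (a),
\begin{equation}\label{small}
\E z_t\to0\quad\text{and}\quad \E g_t\to0\qquad(t<T,\ N\to\infty).
\end{equation}
Put $\eta=1/(4\sqrt N)$ and $\mathcal A=\{g_0\ge\eta\}$. Lemma \ref{floor_lemma} below gives $\PP(\mathcal A)\ge1/72$. Write $Z\succeq y$ if $\PP(\mathcal A\cap\{Z<\kappa\eta y\})\to0$ for every $\kappa\in(0,1)$.

Let $a_t',b_t'$ be the increments of the sequences in \eqref{rec}, so that
\[
a_0'=0,\qquad b_0'=1,\qquad a'_{t}=K_f(a_{t-1}'+b_{t-1}'),\qquad b_t'=K_O\sum_{k=1}^ta_k'\qquad(t\ge1).
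\]
We claim that $z_t\succeq a_t'$ and $g_t\succeq b_t'$ for $t<T$. Since $\sum_{t<T}(a_t'+b_t')=M_{T-1}$, the claim yields
\[
\liminf_{N\to\infty}\sqrt N J_T^{N,*}\ge K_cM_{T-1}/288.
\]
This proves (b), because $M_{t+1}\ge\lambda M_t$ implies $\sum_{t<T}M_t\le\frac\lambda{\lambda-1}M_{T-1}$.

\emph{Proof of the claim.} It holds at $t=0$. Suppose it holds before time $t\ge1$. The transition rule and $\eta\to0$ give $z_t\succeq a_t'$.

Realize the flips with independent uniform variables $\nu_k^i$ on $[0,1]$: the bit of agent $i$ at time $k\ge1$ is flipped when $\nu_k^i\le K_Oz_k$. Fix $\kappa\in(0,1)$. Call agent $i$ \emph{marked} if $\nu_k^i\le\kappa\eta K_Oa_k'$ for some $1\le k\le t$. The number of marked agents is binomial, with mean $(1+o(1))\kappa N\eta b_t'\to\infty$. Divided by $N\eta$, it converges to $\kappa b_t'$ in probability. On $\mathcal A$, outside an event of vanishing probability, every marking time is a flip, since $z_k\succeq a_k'$ for $k\le t$. We discard two kinds of marked agents.

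First, consider those with more than one flip. By \eqref{small}, there is $\ell_N\to0$ such that $\max_{k\le t}K_Oz_k\le\ell_N$ with probability tending to one. On this event, such an agent has a marking time $k$ and a time $j\ne k$ with $\nu_j^i\le\ell_N$. The expected number of agents with this property is $O(N\eta\ell_N)=o(N\eta)$.

Second, consider those who \emph{deviate}, meaning $U_t^i\ne Y^i_1\oplus\dots\oplus Y^i_t$. A deviating agent either has $U_t^i\neq\xi_t$ or has had a flip. Hence
\[
\frac1N\sum_i\PP(i\text{ deviates})\le\E g_t+K_O\sum_{k=1}^t\E z_k\to0 .
\]
Given the array $\nu$, all variables of stage zero, and $\beta_1,\dots,\beta_{k-1}$, the earlier observations and the flips at time $k$ are determined, while $\beta_k$ is a fair bit. So $Y^i_k$ is conditionally fair. As $Y_0^i$ is independent of $\nu$, it follows that $Y^i_{[0,t]}$ is independent of $\nu$ for each fixed $i$. Deviating is therefore independent of being marked, and the expected number of marked deviating agents is $o(N\eta)$.

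Every remaining marked agent has exactly one flip and plays the parity of its observations, so its action differs from $\xi_t$. By Markov's inequality, the number of discarded agents is $o(N\eta)$ in probability. Since $\kappa$ is arbitrary, $g_t\succeq b_t'$.
\end{proof}

\begin{lemma}\label{floor_lemma}
Let $\theta$ be uniform on $\{0,\frac12,1\}$, and given $\theta$ let $Y^1,\dots,Y^N$ be independent Bernoulli$(\theta)$ variables. For any maps $f_i:\{0,1\}\to\{0,1\}$,
\[
\PP\Big(\Big|\frac1N\sum_if_i(Y^i)-\theta\Big|\ge\frac1{4\sqrt N}\Big)\ge\frac1{72}.
\]
\end{lemma}

\begin{proof}
Let $\eta=1/(4\sqrt N)$. The error is deterministic when $\theta\in\{0,1\}$, so we may assume that it is below $\eta$ in both cases. Then $\frac1N\sum_i(f_i(1)-f_i(0))>1-2\eta\ge\frac12$. Hence the number $n$ of nonconstant maps is at least $N/2$.

Given $\theta=\frac12$, the signed error is $y+S/(2N)$, where $y$ is a constant and $S$ is a sum of $n$ independent fair signs. As $\E S^4\le3n^2$, the Paley--Zygmund inequality gives $\PP(S^2\ge n/2)\ge1/12$. By symmetry, with conditional probability at least $1/24$ we have both $|S|\ge\sqrt N/2$ and $yS\ge0$. The error is then at least $\eta$.
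\end{proof}

\begin{remark}
The constant $K_O$ enters the proof in \cite{BK} as $DK_O$ enters ours. For $D=1$ and $K_f<1$,
\[
\lambda-1=\frac{K_OK_f\lambda}{\lambda-K_f}<\frac{K_OK_f}{1-K_f},
\]
so $\lambda$ is smaller than the base in \eqref{old}. For $K_f=0.9$ and $K_O=1$, the base drops from $10$ to about $2.43$.

Theorem \ref{lip_thm} also repairs two points in \cite{BK}. The bound printed there vanishes for $T=1$, where part (b) exhibits a gap of order $N^{-1/2}$. Its proof also treats the agents as independent given the state path of the finite system, a step that the auxiliary system replaces.
\end{remark}

\subsection{Models with Noisy Transitions}\label{mix_section}

The next conditions neither imply Assumption \ref{lip_assmp} nor follow from it. They require a bounded cost and enough noise in the transitions. They place no condition on the channel and need no continuity in $x$.

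\begin{assumption}\label{mix_assmp}
There are $K_c,K_H>0$ such that the following hold for all $x,x',\mu,\mu'$.
\begin{itemize}
\item[i.] $0\le c\le1$ and $|c(x,\mu)-c(x,\mu')|\le K_cW_1(\mu,\mu')$.
\item[ii.] $H\big(\cT(\cdot|x,\mu),\cT(\cdot|x,\mu')\big)\le K_HW_1(\mu,\mu')$.
\item[iii.] For a fixed measurable $\psi:\mathbb X\to[0,\infty)$ and constants $B\ge1$, $\rho\in[0,1)$,
\begin{gather*}
\chi^2\big(\cT(\cdot|x,\mu)\,\|\,\cT(\cdot|x',\mu')\big)\le\psi(x)\psi(x'),\\
\int\psi\,d\cT(\cdot|x,\mu)\le\rho\psi(x)+(1-\rho)B,\qquad\int\psi\,dP_0\le B .
\end{gather*}
\end{itemize}
\end{assumption}

If the $\chi^2$ divergences are bounded by $B^2$, then (iii) holds with $\psi\equiv B$. Remark \ref{examples} gives examples.

\begin{theorem}\label{main_thm}
The following hold for every observation channel and all $N$ and $T$.
\begin{itemize}
\item[(a)] Under Assumption \ref{mix_assmp}(i)--(ii),
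\[
\big|J_T^{N,*}-J_T^{\infty,*}\big|\le\frac{D\,(K_cT+K_HT^{3/2})}{\sqrt N}.
\]
\item[(b)] Under Assumption \ref{mix_assmp}(i)--(iii),
\[
\big|J_T^{N,*}-J_T^{\infty,*}\big|\le\frac{\bar M\,T}{\sqrt N},\qquad\bar M:=D\,(4K_c+27B^2K_H).
\]
\end{itemize}
\end{theorem}

For (b), we carry a near optimal policy to the other system and restart it from a simulated past about every $\sqrt N$ stages. Near optimality forces the variance of the accumulated cost to grow only linearly in time. This makes both the price of a restart and the error between two restarts bounded on average.

In the setting of Section \ref{cont_section}, let $C_t=c(X_t,\mu_t)$. For $0\le s<t\le T$, put
\[
G_{s,t}=\sum_{k=s}^{t-1}C_k,\qquad V_{s,t}=\Var G_{s,t},\qquad
\sigma_{s,t}^2=\E\Big[\big(\E[G_{s,t}|\Omega_s,X_s]-\E[G_{s,t}|\Omega_s]\big)^2\Big].
\]
The last definition is for $s\ge1$. We set $\sigma_{0,t}=0$, $G_{T,T}=0$ and $h:=K_Hr_N$. The proof uses Lemmas \ref{comp_lemma} and \ref{var_lemma}, which follow it.

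\begin{proof}[Proof of Theorem \ref{main_thm}]
Part (a) follows from \eqref{comp1} in Lemma \ref{comp_lemma}, applied to all teams and then to symmetric teams.

For (b), let $\mathsf S$ be either system and $\mathsf S'$ the other. Let $\pi$ be $\epsilon$-optimal in $\mathsf S$, with $\epsilon\le1/4$. We construct a policy for $\mathsf S'$, using common randomness, whose cost is at most
\begin{equation}\label{goal}
\E G_{0,T}+\bar MT/\sqrt N.
\end{equation}
Letting $\epsilon\to0$ for both choices of $\mathsf S$ then proves (b). If $h\ge1$, any policy meets \eqref{goal}, so assume $h<1$.

\emph{Step 1: changing the initial law.} Condition (iii) gives $\E\psi(X_t)\le B$ for all $t$, in both systems and under every policy. Let $P$ be the law of $X_s$, for $s\ge1$, in either system under any policy. It is a mixture of measures $\cT(\cdot|x,\mu)$ under which $\psi(x)$ has mean at most $B$. By convexity, $\chi^2(P\|P_\omega)\le B\psi(x_\omega)$. The Cauchy--Schwarz inequality gives, for bounded measurable $\phi$,
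\begin{equation}\label{swap}
\int\phi\,dP\le\int\phi\,dP_\omega+\big(B\psi(x_\omega)\Var_{P_\omega}\phi\big)^{1/2}.
\end{equation}
Now let $\omega$ have the law of $\Omega_s$ under $\pi$, and let $\phi=\phi_\omega$ depend on it. A second use of Cauchy--Schwarz gives
\begin{equation}\label{swap_avg}
\E\Big[\big(B\psi(x_\omega)\Var_{P_\omega}\phi_\omega\big)^{1/2}\Big]\le B\big(\E\Var_{P_\omega}\phi_\omega\big)^{1/2}.
\end{equation}

\emph{Step 2: the cost of a block.} Fix a partition of $\{0,\dots,T-1\}$ into consecutive blocks $[s,t)$. In the first block, $\mathsf S'$ uses the counterpart of $\pi$. For each later block, the common randomness supplies an independent sample $\omega$ of $\Omega_s$ from the system $\mathsf S$ under $\pi$. The agents discard their actual past and use the counterpart of $\pi^\omega$, with fresh seeds, during that block.

Consider a block with $s\ge1$ and length $n=t-s$. Let $P$ be the law of the actual state at time $s$ in $\mathsf S'$. This state is independent of $\omega$. Let $\phi_\omega(x)$ and $v_\omega(x)$ be the mean and variance of the $n$-stage cost of $\pi^\omega$ in $\mathsf S$, started from $x$. Apply \eqref{comp2} in Lemma \ref{comp_lemma} for each $(\omega,x)$. The expected cost of the block in $\mathsf S'$ is at most
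\[
\E\int\big(\phi_\omega+2h\sqrt{nv_\omega}\big)\,dP+4K_cr_Nn+h^2n^2 .
\]
The functions $\phi_\omega$ and $v_\omega$ are the conditional mean and variance of $G_{s,t}$ given $(\Omega_s,X_s)$. Therefore
\[
\E\int\phi_\omega\,dP_\omega=\E G_{s,t},\qquad\E\Var_{P_\omega}\phi_\omega=\sigma_{s,t}^2,\qquad\E\int v_\omega\,dP_\omega\le V_{s,t}.
\]
Using \eqref{swap} and \eqref{swap_avg} for $\phi_\omega$ and for $\sqrt{v_\omega}$, we find
\[
\E\int\phi_\omega\,dP\le\E G_{s,t}+B\sigma_{s,t},\qquad\E\int\sqrt{v_\omega}\,dP\le(1+B)\sqrt{V_{s,t}} .
\]
Thus the expected cost of the block exceeds $\E G_{s,t}$ by at most
\begin{equation}\label{block}
B\sigma_{s,t}+4Bh\sqrt{nV_{s,t}}+4K_cr_Nn+h^2n^2 .
\end{equation}
For the first block, the same bound follows directly from \eqref{comp2}.

\emph{Step 3: choosing the blocks.} Declare each of the times $1,\dots,T-1$ a cut, independently with probability $h$, and begin a block at each cut. In this step, $\E$ averages over the cuts, and sums without indices run over the blocks $[s,t)$, with $n=t-s$.

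Two times at distance $j$ lie in the same block with probability $(1-h)^j$. Counting ordered pairs gives
\begin{equation}\label{sum1}
\E\sum n^2\le2T/h .
\end{equation}

Let $A_1,\dots,A_T$ be as in Lemma \ref{var_lemma}. A time $t<T$ is a cut with probability $h$, and given this, the block ending at $t$ has mean length at most $1/h$. As $A_T=0$, we get $\E\sum nA_t\le\sum_kA_k$. The upper bound in \eqref{var_bound} now yields
\[
\E\sum V_{s,t}\le\frac T4+4\sum_kA_k\le17B^2T .
\]
Since $\sum n=T$, Cauchy--Schwarz gives
\begin{equation}\label{sum2}
\E\sum\sqrt{nV_{s,t}}\le5BT .
\end{equation}

Let $\tau(k)$ be the first cut strictly after $k$, or $T$ if there is none. It is independent of whether $k$ is a cut, and it equals $t$ for all $k$ in the block $[s,t)$. By the lower bound in \eqref{var_bound},
\[
\E\sum\sigma_{s,t}^2=h\,\E\sum_{k=1}^{T-1}\sigma^2_{k,\tau(k)}\le h\,\E\sum V_{s,t}\le17B^2hT .
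\]
The first block contributes nothing to this sum, and the mean number of other blocks is at most $hT$. By Cauchy--Schwarz,
\begin{equation}\label{sum3}
\E\sum\sigma_{s,t}\le5BhT .
\end{equation}

Summing \eqref{block} and using \eqref{sum1}--\eqref{sum3}, we bound the total excess by
\[
(5B^2h+20B^2h+4K_cr_N+2h)\,T\le\bar MT/\sqrt N .
\]
This proves \eqref{goal}.
\end{proof}

\begin{lemma}[Comparison of the Two Systems]\label{comp_lemma}
Let Assumption \ref{mix_assmp}(i)--(ii) hold. For any initial law, horizon $n$ and team $\bg$,
\begin{align}
\big|J_n^N(\bg)-J_n^\infty(\bar\gamma)\big|&\le K_cr_Nn+hn^{3/2},\label{comp1}\\
\big|J_n^N(\bg)-J_n^\infty(\bar\gamma)\big|&\le4K_cr_Nn+2h\sqrt{nV}+h^2n^2,\label{comp2}
\end{align}
where $V$ may be taken to be the variance of the accumulated cost in either system.
\end{lemma}

\begin{proof}
Let $\PP_t$ and $\QQ_t$ be the laws of the seeds, states and observations through time $t$ in the finite and the auxiliary system. They are built from the same kernels except for the state transitions. On this path space, define
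\[
h_t=H\big(\cT(\cdot|X_t,\mu_t^N),\cT(\cdot|X_t,\cL_t)\big).
\]
Condition (ii) and Lemma \ref{sample_lemma} give $\E_{\QQ_t}h_t^4\le h^4$. Integrating out the last stage, we have
\[
\int\sqrt{d\PP_{t+1}d\QQ_{t+1}}=\int(1-h_t^2/2)\sqrt{d\PP_td\QQ_t}.
\]
It follows that
\[
H^2(\PP_{t+1},\QQ_{t+1})-H^2(\PP_t,\QQ_t)=\int h_t^2\sqrt{d\PP_td\QQ_t}\le\big(\E_{\QQ_t}h_t^4\big)^{1/2}\le h^2 .
\]
Write $\PP=\PP_{n-1}$ and $\QQ=\QQ_{n-1}$. Since $\PP_0=\QQ_0$, we conclude that $H:=H(\PP,\QQ)\le h\sqrt n$.

Let $G=\sum_{t<n}c(X_t,\mu_t^N)$ and $G'=\sum_{t<n}c(X_t,\cL_t)$. Then $J_n^N(\bg)=\E_\PP G$ and $J_n^\infty(\bar\gamma)=\E_\QQ G'$. Lemma \ref{sample_lemma} gives
\begin{equation}\label{cost_diff}
\|G-G'\|_{L^2(\QQ)}\le K_cr_Nn.
\end{equation}
Since $|\E_\PP G-\E_\QQ G|\le n\,d_{TV}(\PP,\QQ)\le nH$, we obtain \eqref{comp1}.

Next, let $p,q$ be densities of $\PP,\QQ$ with respect to a common measure. Integrate $G-\E_\PP G$, which is bounded by $n$ in absolute value, against
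\[
q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2.
\]
This gives
\[
|\E_\PP G-\E_\QQ G|\le2H\sqrt{\Var_\PP G}+nH^2,
\]
which with \eqref{cost_diff} proves \eqref{comp2} for $V=\Var_\PP G$. By symmetry, the same inequality holds with $\Var_\QQ G$. By \eqref{cost_diff}, $\sqrt{\Var_\QQ G}\le\sqrt{\Var_\QQ G'}+K_cr_Nn$. As $2H\le3$, this proves \eqref{comp2} for $V=\Var_\QQ G'$.
\end{proof}

\begin{lemma}[Variance of Near Optimal Policies]\label{var_lemma}
Let Assumption \ref{mix_assmp} hold, and let $\pi$ be $\epsilon$-optimal for the horizon $T$ in either system, with $\epsilon\le1/4$. Then $V_{0,T}\le9B^2T$. Moreover, there are $A_1,\dots,A_T\ge0$, with $A_T=0$ and $\sum_kA_k\le4B^2T$, such that for $0\le s<t\le T$
\begin{equation}\label{var_bound}
\sum_{k=s}^{t-1}\sigma_{k,t}^2\le V_{s,t}\le\frac{t-s}4+2\sum_{s<k<t}A_k+2(t-s)A_t .
\end{equation}
\end{lemma}

\begin{proof}
The costs before time $k$ are determined by $\Omega_k$. Hence, for $\max(s,1)\le k<t$, the number $\sigma_{k,t}$ is the $L^2$ norm of
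\[
\E[G_{s,t}|\Omega_k,X_k]-\E[G_{s,t}|\Omega_k].
\]
Since $\Omega_{k+1}$ contains $(\Omega_k,X_k)$, these are distinct increments of a Doob martingale of $G_{s,t}$. Their orthogonality gives the first inequality in \eqref{var_bound}.

Define $\alpha_k=\E[G_{k,T}|\Omega_k]$ and
\[
A_k=\E\big[(\E\alpha_k-\alpha_k)^+\big]=\E\big[(\alpha_k-\E\alpha_k)^+\big].
\]
If $Z\in[0,1]$ is determined by $\Omega_k$, then $|\Cov(Z,G_{k,T})|=|\E[Z(\alpha_k-\E\alpha_k)]|\le A_k$. The second inequality in \eqref{var_bound} therefore follows from
\[
V_{s,t}=\sum_{k=s}^{t-1}\Var C_k+2\sum_{s<k<t}\Cov\big(C_{k-1},\,G_{k,T}-G_{t,T}\big).
\]

We now use near optimality. Fix $1\le k<T$ and a value $\omega$ of $\Omega_k$. Let $\phi_\omega(x)$ be the expected $(T-k)$-stage cost of $\pi^\omega$ from $x$, so that $\alpha_k(\omega)=\int\phi_\omega\,dP_\omega$. Consider following $\pi$ before time $k$ and then switching to $\pi^\omega$, whatever has happened. This is admissible and costs $\E G_{0,k}+\int\phi_\omega\,dP$, where $P$ is the law of $X_k$ under $\pi$. The cost of $\pi$ is $\E G_{0,k}+\E\alpha_k$. By $\epsilon$-optimality and \eqref{swap},
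\[
\E\alpha_k-\alpha_k(\omega)\le\epsilon+\big(B\psi(x_\omega)\Var_{P_\omega}\phi_\omega\big)^{1/2}.
\]
Take positive parts, average over $\omega$ and use \eqref{swap_avg}. This gives $A_k\le\epsilon+B\sigma_{k,T}$.

Combining this with \eqref{var_bound} for $(s,t)=(0,T)$, we get
\[
\sum_kA_k\le\frac T4+B\sqrt{TV_{0,T}},\qquad V_{0,T}\le\frac T4+2\sum_kA_k .
\]
Thus $y=\sqrt{V_{0,T}/T}$ satisfies $y^2\le\frac34+2By$, and so $y\le3B$. It follows that $\sum_kA_k\le T/4+3B^2T\le4B^2T$.
\end{proof}

\begin{remark}\label{examples}
Conditions (ii) and (iii) hold, with constant $\psi$, when $\cT$ has a density with respect to a probability measure that lies between two positive constants and is uniformly Lipschitz in $\mu$.

They also cover additive noise on $\mathbb R^m$. Let $X_{t+1}=F(X_t,\mu_t)+w_t$, where $F$ is Lipschitz in $\mu$ uniformly in $x$, and the $w_t$ are i.i.d.\ with density $p$. A shift by $z$ moves $p$ by at most $\|z\|\,\|\nabla\sqrt p\|_{L^2}$ in Hellinger distance. Hence (ii) holds for both noises below. For (iii), suppose that $P_0$ has compact support and that $\|F(x,\mu)\|\le a\|x\|+b$ with $a>0$.
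\begin{itemize}
\item Let $p(w)\propto e^{-\|w\|}$ and $a<1$. A shift by $z$ has $\chi^2\le e^{\|z\|}$, so we take $\psi(x)=e^{a\|x\|+b}$. Then $\int\psi\,d\cT(\cdot|x,\mu)\le Ce^{a^2\|x\|}$ for a constant $C$.
\item Let $p$ be standard Gaussian and $a<1/\sqrt5$, which includes every bounded $F$. A shift by $z$ has $\chi^2\le e^{\|z\|^2}$. We take $\psi(x)=Ce^{2\|x\|^2/5}$, with $C$ so large that $\psi\ge e^{2\|F\|^2}$. Then $\int\psi\,d\cT(\cdot|x,\mu)=C5^{m/2}e^{2\|F(x,\mu)\|^2}$.
\end{itemize}
In both cases the integral is at most $\psi(x)/2$ plus a constant, which gives (iii). Rescaling the state covers any positive noise level.
\end{remark}

\subsection{Sharpness of the Polynomial Bounds}\label{sharp_section}

\begin{proposition}\label{sharp_prop}\leavevmode
\begin{itemize}
\item[(a)] There is a model satisfying Assumption \ref{mix_assmp} with $J_T^{N,*}-J_T^{\infty,*}\ge T/(288\sqrt N)$ for all $N,T$.
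\item[(b)] There is a model satisfying Assumption \ref{mix_assmp}(i)--(ii) with $J_T^{N,*}-J_T^{\infty,*}\ge\frac1{864\sqrt N}\sum_{t<T}\sqrt t$ for all $T\le N$.
\item[(c)] There is a four-state model satisfying Assumption \ref{mix_assmp}(i)--(ii), and Assumption \ref{lip_assmp} with $K_f=\frac12$, such that $J_T^{\infty,*}=0$ for all $T$ and $\liminf_{T\to\infty}J_T^{N,*}/T\ge\frac12$ for every $N$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let the states $\theta_t$ be independent and uniform on $\{0,\frac12,1\}$, with Bernoulli$(\theta_t)$ observations. Take $\mathbb U=\{0,1\}$ and the stage cost $g_t=|\bar\mu_t-\theta_t|$. In the infinite system, $U_t=Y_t$ has zero cost. In the finite system, condition on the seeds and the past. Lemma \ref{floor_lemma} gives $\PP(g_t\ge\eta)\ge1/72$ for $\eta=1/(4\sqrt N)$, under every team.

(b) Add to this model an unobserved coordinate with $Z_0=0$ and $Z_{t+1}=Z_t+g_t+w_t$, where the $w_t$ are independent standard Gaussians. Replace the cost by $\mathbf 1\{Z_t>0\}$. Conditions (i) and (ii) hold.

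The sequence $(g_k)$ is independent of $(w_k)$. The expected cost at time $t\ge1$ is thus $\E\Phi(t^{-1/2}\sum_{k<t}g_k)$, where $\Phi$ is the standard normal distribution function. The infinite system achieves $\frac12$. In the finite system, let $n_t$ count the times $k<t$ with $g_k\ge\eta$. Then $\E n_t\ge t/72$, and $\eta n_t/\sqrt t\le\frac14$ for $t\le N$. Since $\Phi(y)\ge\frac12+\frac y3$ on $[0,\frac14]$, the expected cost is at least $\frac12+\eta\sqrt t/216$.

(c) The state is $(2\xi,\beta)\in\mathbb R^2$ with $\xi,\beta\in\{0,1\}$. It starts at $(0,0)$, and every agent observes $\beta$. Write an action in $\{0,1,2,3\}$ as $2u'+u''$, with bits $u',u''$. The cost is $\mu\{u'\ne\xi\}$. A transition draws a fair bit $\xi'$ and sets $\beta'=\xi\oplus\xi'\oplus e$, where $e$ is an independent bit with mean
\[
q(\mu)=\tfrac14\big(\mu\{u''=1\}-1/\sqrt2\big)^2 .
\]
The function $q$ is $\frac12$-Lipschitz for $W_1$, so coupling with the same $\xi'$ gives $K_f=\frac12$. We can take $K_O=K_c=1$. Condition (ii) holds because $\sqrt q$ and $\sqrt{1-q}$ are Lipschitz.

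In the infinite system, choose $u''=1$ with probability $1/\sqrt2$, and $u'=\beta_0\oplus\dots\oplus\beta_t$. This has zero cost.

In the finite system, irrationality gives $0<q_N\le q(\mu_t^N)\le\frac18$ for a constant $q_N$. It suffices to treat deterministic teams, for which $\mu_k^N$ is a function of $\beta_{[0,k]}$. Each $\beta_{k+1}$ is a fair bit independent of the past and of $e_{k+1}$. Given $\beta_{[0,t]}$, the bits $e_1,\dots,e_t$ are therefore independent, with means $q(\mu_0^N),\dots,q(\mu^N_{t-1})$. Since $\xi_t=\bigoplus_{k=1}^t(\beta_k\oplus e_k)$, every guess of $\xi_t$ is wrong with probability at least $\frac12(1-(1-2q_N)^t)$. Averaging over $t$ finishes the proof.
\end{proof}

\subsection{Symmetric Policies}\label{sym_section}

\begin{cor}[Near Optimality of Symmetric Policies]
Let $\gamma$ be $\epsilon$-optimal for the infinite population problem with horizon $T$, where $\epsilon\le1/4$, and let $\bg=(\gamma,\dots,\gamma)$.
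\begin{itemize}
\item[(a)] Under Assumption \ref{lip_assmp},
\[
J_T^N(\bg)-J_T^{N,*}\le\frac{2K_cD}{\sqrt N}\sum_{t=0}^{T-1}M_t+\epsilon .
\]
\item[(b)] Under Assumption \ref{mix_assmp},
\[
J_T^N(\bg)-J_T^{N,*}\le\frac{2\bar MT}{\sqrt N}+\frac{K_H^2D^2T^2}N+\epsilon .
\]
\item[(c)] Under Assumption \ref{mix_assmp}, for each $N$ there is a symmetric team $\hat\bg$, built from $\gamma$ and its continuations and using only private randomization, such that
\[
J_T^N(\hat\bg)-J_T^{N,*}\le\frac{2\bar MT}{\sqrt N}+\epsilon .
\]
\end{itemize}
\end{cor}

\begin{proof}
Theorems \ref{lip_thm} and \ref{main_thm} bound $J_T^{\infty,*}-J_T^{N,*}$, so it remains to compare the cost of the team with $J_T^\infty(\gamma)$. For (a), use \eqref{policywise}. For (b), use \eqref{comp2} with $V\le9B^2T$ from Lemma \ref{var_lemma}. For (c), apply the construction behind \eqref{goal} with $\pi=\gamma$. Every realization of the cuts and the simulated state paths gives a symmetric team with private seeds, and some realization costs no more than the average.
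\end{proof}

\section{Conclusion}

We determined how the horizon enters the mean-field approximation of a team with a common hidden state. Under Wasserstein Lipschitz conditions, the worst-case coefficient of $N^{-1/2}$ grows as $\lambda^T$, even for contractive dynamics. For bounded Lipschitz costs and Hellinger Lipschitz transitions it grows as $T^{3/2}$, and with $\chi^2$ mixing as $T$. In the last case, the population needed for a given accuracy per stage does not depend on the horizon. The mixing condition is sufficient, and we do not claim that it is necessary. In particular, for general contractive models with additive Gaussian noise and a contraction constant in $[1/\sqrt5,1)$, we leave open whether the $T^{3/2}$ bound can be made linear.

\begin{thebibliography}{99}

\bibitem{BJ} E. Bayraktar and J. Jian. Uniform-in-time convergence and turnpike properties of linear-quadratic mean field control problems with common noise. arXiv:2601.07815, 2026.

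\bibitem{BK} E. Bayraktar and A. D. Kara. Mean-field control with a common hidden state under decentralized observations. arXiv:2606.19639, 2026.

\bibitem{CLSZ} K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.

\bibitem{CvH} P. Chigansky and R. van Handel. A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains. \emph{Annals of Applied Probability}, 20(6):2318--2345, 2010.

\bibitem{CTSK} K. Cui, A. Tahir, M. Sinzger, and H. Koeppl. Discrete-time mean field control with environment states. arXiv:2104.14900, 2021.

\bibitem{FKQR} D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem{Kaijser} T. Kaijser. A limit theorem for partially observed Markov chains. \emph{Annals of Probability}, 3(4):677--696, 1975.

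\bibitem{MAU} W. U. Mondal, V. Aggarwal, and S. V. Ukkusuri. Mean-field control based approximation of multi-agent reinforcement learning in presence of a non-decomposable shared global state. \emph{Transactions on Machine Learning Research}, 2023.

\bibitem{MP} M. Motte and H. Pham. Quantitative propagation of chaos for mean field Markov decision process with common noise. \emph{Electronic Journal of Probability}, 28:1--24, 2023.

\bibitem{Munoz} S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.

\bibitem{SSY} S. Sanjari, N. Saldi, and S. Y\"uksel. Optimality of independently randomized symmetric policies for exchangeable stochastic teams with infinitely many decision makers. \emph{Mathematics of Operations Research}, 2022.

\bibitem{Sznitman} A.-S. Sznitman. Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Mathematics 1464. Springer, 1991.

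\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{WOAKS} K. Wang, O. Oertell, A. Agarwal, N. Kallus, and W. Sun. More benefits of being distributional: Second-order bounds for reinforcement learning. arXiv:2402.07198, 2024.

\bibitem{WZLS} Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

\bibitem{ZC} M. Zurek and Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. arXiv:2403.11477, 2024.

\end{thebibliography}

\end{document}
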